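\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\VMCAP}{VMCAP}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Best and worst NUMA topologies under independent random loads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The number of 2-NUMA virtual machines that fit into a partially occupied server
depends on how its NUMA nodes are linked.
We ask which topology with $d$ links per node offers the least expected space per node,
and which the most, when the free capacities of the nodes are independent and
identically distributed with finite mean.
With fractional placements the answer does not depend on the distribution:
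the complete bipartite graph $K_{d,d}$ is the worst and the complete graph $K_{d+1}$ is the best.
The same holds for whole machines up to an error below $1/d$ machine per node.
We also prove that $K_{d,d}$ is the worst with no error term in three settings:
among bipartite topologies, for every distribution;
among topologies with $d=3$ and a perfect matching, for every distribution;
and among all $d$-regular topologies, for compound Poisson capacities.
In the last setting an online scheduler that never migrates a machine is enough.
Two commercial topologies, the 4-node ring and the 8-node enhanced cube,
are the graphs $K_{2,2}$ and $K_{4,4}$.
\end{abstract}

\section{Introduction}\label{section:introduction}

A large server consists of several NUMA nodes, each with its own cores and memory.
A node has only a few ports for links to other nodes, so the manufacturer must choose
a topology of small degree.
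The usual criterion is the number of hops between nodes.

In a cloud the topology also determines how much of the server can be sold.
A virtual machine (VM) with two NUMA nodes takes equal resources from two directly linked
physical nodes.
Free resources on a node whose neighbours are full are useless to it.
Gudkov, Ponomareva and Pospelov \cite{gudkov} denote by $\VMCAP$ the number of VMs
that can still be placed.
They derive closed formulas for it on four topologies in commercial use:
the ring $C_4$, the complete graph $K_4$, the crossed cube $CQ_3$
and the enhanced cube $Q_{3,3}$.

These formulas evaluate a given topology under a given load.
A topology, however, is chosen before the load is known.
Suppose that the number of links per node is fixed and the free capacities are random.
Three questions arise:
\begin{itemize}
  \item Which topology offers the least space on average, and which the most?
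  \item Does the answer depend on the distribution of the load?
  \item Can a scheduler attain the worst-case guarantee without knowing the future
        and without live migration?
\end{itemize}

In this article we identify both extremes for independent, identically distributed capacities.
Up to rounding, the worst $d$-regular topology is $K_{d,d}$ and the best is $K_{d+1}$,
whatever the distribution.
Three of the four topologies above are therefore extremal for their degree:
$K_4$ at the top, and $C_4\sim K_{2,2}$ and $Q_{3,3}\sim K_{4,4}$ at the bottom.

Rounding is a real obstacle, because an odd cycle can carry half of a VM on each of its links.
The lower bound needs no error term on bipartite topologies, and most of our work goes into
removing the error on the others.
We do so for all topologies when the capacities are compound Poisson,
and in this case the bound is attained online.
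For $d=3$ we show that the exact bound holds for all distributions if and only if
the topology has a perfect matching.
We leave open whether this criterion extends to $d\geqslant4$.

\section{Formal definition}\label{section:formal}

The physical topology is a simple graph $G$ with $n$ vertices, called nodes.
Unless stated otherwise, $G$ is $d$-regular with $d\geqslant1$.
We write $N(v)$ for the set of neighbours of $v$.
Node $v$ has $b_v\in\mathbb{Z}_{\geqslant0}$ free \emph{units}, each of which can hold one
virtual node.
Put $b(A)=\sum_{v\in A}b_v$, $x^+=\max(x,0)$ and $x^-=\max(-x,0)$.

\begin{definition}[\cite{gudkov}]
$\VMCAP(G,g,b)$ is the largest number of copies of the graph $g$ in $G$, repetitions allowed,
such that each node $v$ lies in at most $b_v$ of them.
\end{definition}

We abbreviate $\nu(G,b)=\VMCAP(G,K_2,b)$; this is the maximum size of a $b$-matching.
Its fractional version is defined for all real $b\geqslant0$:
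\begin{align}\label{formula:lp}
\nu^*(G,b)=\max\Big\{\sum_{e}x_e:\ x\geqslant0,\ \sum_{e\ni v}x_e\leqslant b_v\ \forall v\Big\}.
\end{align}
For integral $b$ the polytope in (\ref{formula:lp}) has half-integral vertices,
and they are integral if $G$ is bipartite \cite{schrijver}.
Hence $\nu=\nu^*$ whenever $G$ is bipartite or all $b_v$ are even.

Throughout the article the capacities $b_v$ are independent and identically distributed,
with finite mean $\mu$.
Let $S$ and $S'$ be the total capacities of the two parts of $K_{d,d}$.
Since $\nu(K_{d,d},b)=\min(S,S')$, the expected space per node of $K_{d,d}$ is
\begin{align}\label{formula:kappa}
\kappa_d=\frac{\E\min(S,S')}{2d}=\frac{\mu}{2}-\frac{\E|S-S'|}{4d}.
\end{align}
The statement that $G$ is no worse than $K_{d,d}$ reads
\begin{align}\label{formula:main}
\frac1n\,\E\,\VMCAP(G,K_2,b)\geqslant\kappa_d.
\end{align}
Some hypothesis is needed here: if all $b_v=1$, then (\ref{formula:main}) says that
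$G$ has a perfect matching.

\begin{definition}
A capacity is \emph{compound Poisson} if it is the sum of a Poisson number of independent,
identically distributed positive integers.
\end{definition}

This is the law that results when a node is freed in batches at the times of a Poisson process.
Examples are the Poisson, geometric and negative binomial distributions on $\mathbb{Z}_{\geqslant0}$.

\begin{theorem}\label{theorem:worst}
Every $d$-regular $G$ satisfies
\[
\frac1n\,\E\,\nu^*(G,b)\geqslant\kappa_d
\quad\text{and}\quad
\frac1n\,\E\,\nu(G,b)\geqslant\kappa_d-\frac1{2d}.
\]
The exact inequality (\ref{formula:main}) holds in each of the following cases:
\begin{enumerate}
  \item[(a)] $G$ is bipartite, or the capacities take only even values;
  \item[(b)] the capacities are compound Poisson;
  \item[(c)] $d=3$ and $G$ has a perfect matching.
\end{enumerate}
\end{theorem}

For a non-constant distribution the fractional minimizer is unique, with a uniform gap.
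This gives one more exact case, that of VMs which are small compared with a node.

\begin{theorem}\label{theorem:strict}
Let $\xi\geqslant0$ be a non-constant real random variable with finite mean,
and let $\xi_v$ be independent copies of it.
There is $\delta>0$, depending only on $d$ and the law of $\xi$, such that for every connected
$d$-regular $G$ other than $K_{d,d}$:
\begin{enumerate}
  \item[(i)] if $b_v=\xi_v$, then $\frac1n\E\,\nu^*(G,b)\geqslant\kappa_d+\delta$;
  \item[(ii)] if $b_v=\lfloor t\xi_v\rfloor$ with $t>2/\delta$,
              then (\ref{formula:main}) holds strictly.
\end{enumerate}
\end{theorem}

The upper bound covers every fully connected VM.

\begin{theorem}\label{theorem:best}
For $2\leqslant k\leqslant d+1$ and every $d$-regular $G$,
\[
\frac{\E\,\VMCAP(G,K_k,b)}{n}<\frac{\E\,\VMCAP(K_{d+1},K_k,b)+1}{d+1}.
\]
For $k=2$ one also has $\frac1n\E\,\nu^*(G,b)\leqslant\frac1{d+1}\E\,\nu^*(K_{d+1},b)$.
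\end{theorem}

Table \ref{table:cases} lists the exact cases and the places where they are proved.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\hline
Topology $G$ & Capacities & Proof\\
\hline
bipartite & any & Section \ref{section:any}\\
any & even & Section \ref{section:any}\\
any & compound Poisson & Section \ref{section:poisson}\\
$d=3$, perfect matching & any & Section \ref{section:cubic}\\
any & $\lfloor t\xi\rfloor$, $\xi$ non-constant, $t$ large & Appendix\\
\hline
\end{tabular}
\vspace{0.5em}
\caption{Cases in which a $d$-regular topology is no worse than $K_{d,d}$, with no rounding error.}
\label{table:cases}
\end{table}

\section{\texorpdfstring{$\E\,\VMCAP(G,K_2,b)$ for arbitrary $b$}{E VMCAP(G, K2, b) for arbitrary b}}\label{section:any}

Put $D_u=b(N(u))$ and consider the fractional placement
\begin{align}\label{formula:rule}
x_{uv}=\frac{b_ub_v}{\max(D_u,D_v)},
\end{align}
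with the convention $0/0=0$.
It is feasible because $\sum_{v\in N(u)}x_{uv}\leqslant b_u$.
On $K_{d,d}$ its total is $SS'/\max(S,S')=\min(S,S')$, so there it is optimal.
We show that each of its coordinates has the smallest expectation on $K_{d,d}$.
The lemma allows real capacities and irregular graphs.

\begin{lemma}\label{lemma:edge}
Let $uv$ be an edge whose ends have degrees $d_u$ and $d_v$.
Let $S$ and $S'$ be independent sums of $d_u$ and $d_v$ capacities.
For every $c\geqslant0$,
\[
\E\,\frac{b_ub_v}{\max(D_u,D_v)+c}\geqslant\frac1{d_ud_v}\,\E\,\frac{SS'}{\max(S,S')+c}.
\]
\end{lemma}

\begin{proof}
Let $Z=N(u)\cap N(v)$ and put
\[
\alpha=b(N(u)\setminus Z),\quad\beta=b(N(v)\setminus Z),\quad\zeta=b(Z).
\]
The three sets are disjoint.
The sum $\alpha$ contains $b_v$, and $\beta$ contains $b_u$.
Take a copy $\zeta'$ of $\zeta$, independent of $b$, and define
\begin{align}\label{formula:coupling}
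(S,S')=\begin{cases}
(\alpha+\zeta,\ \beta+\zeta')&\text{if }\alpha\geqslant\beta,\\
(\alpha+\zeta',\ \beta+\zeta)&\text{otherwise.}
\end{cases}
\end{align}
Then $\max(S,S')\geqslant\max(\alpha,\beta)+\zeta=\max(D_u,D_v)$.
The left side of the lemma is thus at least
\begin{align}\label{formula:symm}
\E\,\frac{b_ub_v}{\max(S,S')+c}.
\end{align}
The choice in (\ref{formula:coupling}) is independent of $(\zeta,\zeta')$, so it does not affect
the joint law.
Hence $S$ and $S'$ are distributed as independent sums of $d_u$ and $d_v$ capacities,
with $b_v$ a term of the first and $b_u$ a term of the second.
By symmetry, each of the $d_ud_v$ products in the expansion of $SS'$ gives the same
expectation (\ref{formula:symm}).
\end{proof}

Summing the case $c=0$ over the edges gives, for every graph $G$,
\begin{align}\label{formula:irregular}
\E\,\nu^*(G,b)\geqslant\sum_{uv\in E(G)}\frac{\E\,\nu^*(K_{d_u,d_v},b)}{d_ud_v}.
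\end{align}
For $d$-regular $G$ the right side is $n\kappa_d$.
This proves the first inequality of Theorem \ref{theorem:worst} and case (a).
The case $c=1$ gives the second inequality.

\begin{lemma}\label{lemma:rounding}
$\displaystyle\frac1n\,\E\,\nu(G,b)\geqslant\frac1{2d}\,\E\,\frac{SS'}{\max(S,S')+1}\geqslant\kappa_d-\frac1{2d}$.
\end{lemma}

\begin{proof}
Replace each node $u$ by its $b_u$ units, and join the units of adjacent nodes.
The resulting graph has matching number $\nu(G,b)$, and a unit of $u$ has degree $D_u$ in it.
Give weight $1/(\max(D_u,D_v)+1)$ to each edge between a unit of $u$ and a unit of $v$.

Let $K$ be a non-empty set of units.
If a unit of $K$ has $j$ neighbours in $K$, then its edges inside $K$ weigh at most
$j/(j+1)\leqslant1-1/|K|$.
So the edges at any unit weigh at most $1$, and the edges inside $K$ weigh at most $(|K|-1)/2$.
By the theorem of Edmonds \cite{edmonds}, non-negative weights that satisfy these constraints
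are a convex combination of matchings.
Therefore
\[
\nu(G,b)\geqslant\sum_{uv\in E(G)}\frac{b_ub_v}{\max(D_u,D_v)+1}.
\]
Lemma \ref{lemma:edge} now gives the first inequality.
The second follows from $SS'/(\max(S,S')+1)\geqslant\min(S,S')-1$.
\end{proof}

The first inequality of Lemma \ref{lemma:rounding} is an equality when $d$ is even,
$G=K_{d+1}$ and all $b_v=1$.

\section{\texorpdfstring{$\E\,\VMCAP(G,K_2,b)$ for compound Poisson $b$}{E VMCAP(G, K2, b) for compound Poisson b}}\label{section:poisson}

The placement (\ref{formula:rule}) cannot always be rounded without loss:
with unit capacities it puts $5/2$ VMs on a 5-cycle.
We therefore switch to a method that uses whole VMs from the start.

Generate the capacities over the time interval $[0,1]$.
Each node receives batches of free units at the times of its own Poisson process of rate $\lambda$,
and the batch sizes are independent copies of a positive integer variable with finite mean.
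Then $b_v$ is the number of units that $v$ has received by time $1$.
Let $r_v$ be the current number of idle units on $v$, initially zero, and put
\[
R_u=\sum_{v\in N(u)}r_v.
\]
Batches are handled by Algorithm \ref{alg:online}.

\begin{algorithm}[H]
\caption{Handling a batch of $z$ units freed on node $w$}
\label{alg:online}
\begin{algorithmic}[1]
\STATE Let $m\gets\min(z,R_w)$
\STATE Choose a uniformly random $m$-subset of the $R_w$ idle units on the neighbours of $w$
\STATE Start $m$ VMs, each on one chosen unit and one new unit
\STATE Leave the other $z-m$ new units idle on $w$
\end{algorithmic}
\end{algorithm}

On $K_{d,d}$ all idle units lie in one part, and their signed number performs a symmetric
random walk.
The next lemma says that on any $d$-regular graph convex functions of the $R_u$ grow,
in total, no faster than they do under this walk.

\begin{lemma}\label{lemma:drift}
Let $W$ be an even convex function on $\mathbb{R}$.
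Fix a state $r$ and a batch size $z$.
Let $\Delta_w$ be the expected change of $\sum_uW(R_u)$ caused by a batch of size $z$ on node $w$.
Then
\begin{align*}
\sum_w\Delta_w\leqslant d\sum_u\big[&W(R_u+z)+W(R_u-z)-2W(R_u)\\
&-W(z)+W(0)\big].
\end{align*}
\end{lemma}

\begin{proof}
For a batch on $w$, let $X_{wu}$ be the number of chosen units that lie in $N(u)$,
and let $y_w=(z-R_w)^+$.
The new value of $R_u$ is $R_u-X_{wu}+y_w$ if $u\in N(w)$, and $R_u-X_{wu}$ otherwise.
Convexity gives
\[
W(R_u-X_{wu}+y_w)-W(R_u-X_{wu})\leqslant W(R_u+y_w)-W(R_u).
\]
Hence $\sum_w\Delta_w\leqslant A-B$, where
\begin{align*}
A&=\sum_w\sum_{u\in N(w)}\big[W(R_u+y_w)-W(R_u)\big],\\
B&=\sum_w\sum_u\E\big[W(R_u)-W(R_u-X_{wu})\big].
\end{align*}

\textbf{Added units.}
As $R_u\geqslant0$ and $y_w\leqslant z$, convexity gives
\[
W(R_u+z)-W(R_u+y_w)\geqslant W(z)-W(y_w).
\]
This bounds each term of $A$ by a function of $u$ plus a function of $w$.
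Since $G$ is $d$-regular,
\begin{align}\label{formula:added}
A\leqslant d\sum_u\big[&W(R_u+z)-W(R_u)\notag\\
&-W(z)+W((z-R_u)^+)\big].
\end{align}

\textbf{Removed units.}
For $R\geqslant1$ put
\[
\theta(R)=\frac{\min(z,R)}{R},\qquad
\psi(R)=\frac{W(R)-W((R-z)^+)}{\min(z,R)}.
\]
The function $\theta$ is non-increasing.
The function $\psi$ is the slope of a chord of $W$ whose two ends move right as $R$ grows,
so it is non-decreasing.

If $R_u=0$, then $X_{wu}=0$.
Otherwise $0\leqslant X_{wu}\leqslant\min(z,R_u)$, and convexity gives
\[
W(R_u)-W(R_u-X_{wu})\geqslant X_{wu}\,\psi(R_u).
\]
A batch on $w$ chooses each idle unit in $N(w)$ with probability $\theta(R_w)$.
Grouping the terms by the node $v$ that holds the chosen unit, we get
\[
B\geqslant\sum_{v:\,r_v>0}r_v\Big(\sum_{w\in N(v)}\theta(R_w)\Big)\Big(\sum_{u\in N(v)}\psi(R_u)\Big).
\]
The two inner sums run over the same $d$ nodes, and their terms are oppositely ordered.
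By Chebyshev's sum inequality their product is at least
$d\sum_{u\in N(v)}\theta(R_u)\psi(R_u)$.
Summing over $v$ first yields
\begin{align}\label{formula:removed}
B&\geqslant d\sum_{u:\,R_u>0}R_u\,\theta(R_u)\,\psi(R_u)\notag\\
&=d\sum_u\big[W(R_u)-W((R_u-z)^+)\big].
\end{align}

Subtract (\ref{formula:removed}) from (\ref{formula:added}).
Since $W$ is even,
\[
W((z-R)^+)+W((R-z)^+)=W(R-z)+W(0),
\]
and the lemma follows.
\end{proof}

\begin{lemma}\label{lemma:online}
On every $d$-regular $G$, Algorithm \ref{alg:online} starts at least $n\kappa_d$ VMs
in expectation by time $1$.
\end{lemma}

\begin{proof}
Let $z$ denote a random batch size.
Let $Y_t$ start at $0$ and make jumps $+z$ and $-z$, each at rate $d\lambda$,
with a fresh $z$ for every jump.
Then $Y_1$ has the law of $S-S'$.
The function
\[
W_t(x)=\E\,|x+Y_{1-t}|
\]
is even, convex and $1$-Lipschitz in $x$, and it satisfies
\[
\partial_tW_t(x)=-d\lambda\,\E\big[W_t(x+z)+W_t(x-z)-2W_t(x)\big].
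\]
Define the potential
\[
\Phi_t(r)=\sum_u\big[W_t(R_u)-\tfrac12W_t(0)\big].
\]
For fixed $r$, its derivative $\partial_t\Phi_t$ equals $-\lambda$ times the expectation over $z$
of the right side of Lemma \ref{lemma:drift}, taken with $W=W_t$.
Batches change $\Phi_t$ at the expected rate $\lambda\,\E\sum_w\Delta_w$.
By Lemma \ref{lemma:drift} the sum of these two rates is at most zero.
Both are bounded by constant multiples of $\E z$, so Dynkin's formula applies and gives
$\E\,\Phi_1(r(1))\leqslant\Phi_0(0)$.

Now $\Phi_1(r)=\sum_uR_u=d\sum_vr_v$ and $\Phi_0(0)=\frac n2\E|S-S'|$.
The expected number of idle units at time $1$ is therefore at most $n\,\E|S-S'|/(2d)$.
Every other unit belongs to a VM, and each VM has two units.
The claim follows from (\ref{formula:kappa}).
\end{proof}

This proves case (b) of Theorem \ref{theorem:worst}.
It also shows more: Algorithm \ref{alg:online}, which knows neither $\lambda$ nor the batch
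distribution, does at least as well per node on any $d$-regular topology as the offline optimum
does on $K_{d,d}$.

\section{\texorpdfstring{$\E\,\VMCAP(G,K_2,b)$ for cubic $G$}{E VMCAP(G, K2, b) for cubic G}}\label{section:cubic}

Let $d=3$, let $M$ be a perfect matching of $G$, and let the distribution be arbitrary.
To \emph{fill} an edge means to place VMs on it until one of its ends has no units left.
We first fill all edges of $M$.
This leaves
\[
a_v=(b_v-b_{M(v)})^+
\]
units on $v$, where $M(v)$ is the partner of $v$.

Let $z,z_1,z_2,z_3$ be independent copies of the difference of two independent capacities.
They are symmetric random variables.
An edge of $M$ carries a pair of remainders distributed as $(z^+,z^-)$,
and different edges of $M$ are independent.
Put $m_j=\E|z_1+\dots+z_j|$.
Filling $M$ places $\frac n2(\mu-m_1/2)$ VMs in expectation, and $\kappa_3=\mu/2-m_3/12$.
The graph $G-M$ is a disjoint union of cycles.
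It therefore suffices to place on each cycle an expected
\begin{align}\label{formula:target}
\frac{m_1}{4}-\frac{m_3}{12}
\end{align}
further VMs per node.

Edges of $M$ may be chords of a cycle, which makes its remainders dependent.
We control this with a standard rearrangement argument \cite{lorentz}.
Call $F(p,q)$ \emph{supermodular} if $F(p,q)+F(p',q')\geqslant F(p,q')+F(p',q)$ whenever
$p\geqslant p'$ and $q\geqslant q'$, and \emph{submodular} if $-F$ is supermodular.

\begin{lemma}\label{lemma:lorentz}
If $F$ is supermodular and of at most linear growth, then
$\E F(z^+,z^-)\leqslant\E F(z_1^+,z_2^-)$.
For submodular $F$ the inequality is reversed.
\end{lemma}

\begin{proof}
The pairs $(z_1^+,z_2^+)$ and $(z_1^-,z_2^-)$ are oppositely ordered.
For supermodular $F$ this gives
\[
F(z_1^+,z_1^-)+F(z_2^+,z_2^-)\leqslant F(z_1^+,z_2^-)+F(z_2^+,z_1^-).
\]
It remains to take expectations.
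\end{proof}

The placements on a cycle will be described by three constants:
\begin{align*}
P&=\E\min(z_1^+,z_2^+),\\
Q&=\E\min\big((z_1^+-z_3^+)^+,\ (z_2^+-z_3^-)^+\big),\\
T&=\E\min\big(z_3^+,\ (z_1-z_2)^+\big).
\end{align*}

\begin{lemma}\label{lemma:windows}
Let $1,2,3,\dots$ be consecutive nodes of a cycle of $G-M$ of length $\ell$.
\begin{enumerate}
\item[1)] $\E\min(a_1,a_2)=P$.
\item[2)] If $\ell\geqslant4$, then $\E\min\big((a_2-a_1)^+,(a_3-a_4)^+\big)\geqslant Q$.
\item[3)] If $\ell\geqslant5$, then $\E\min\big(a_3,(a_2-a_1)^++(a_4-a_5)^+\big)\geqslant T$.
\item[4)] If $\ell=3$, then $\E\min(a_3,|a_1-a_2|)\geqslant T$.
\end{enumerate}
\end{lemma}

\begin{proof}
1) Consecutive nodes are not partners in $M$, so $a_1$ and $a_2$ are independent.

2) The function $\min(p,q)$ is supermodular.
So, with the other variables fixed, the expression is submodular in $(a_1,a_3)$ and in $(a_2,a_4)$,
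and supermodular in $(a_1,a_4)$.
These are the only pairs that $M$ can join.
If $M$ joins one of the first two pairs, make its two values independent.
Then, unless $M$ joins $1$ and $4$, give $(a_1,a_4)$ the law of $(z^+,z^-)$.
By Lemma \ref{lemma:lorentz} none of these steps increases the expectation.
After them it equals $Q$.

3) The function $\min(s,p+q)$ is supermodular in $(s,p)$ and in $(s,q)$, and submodular in $(p,q)$.
So the expression is submodular in the pairs with indices $13$, $35$, $24$, $15$,
and supermodular in the pairs $14$ and $25$.
As before, make the pairs of the first kind independent, and then couple both pairs of the second kind.
The expectation does not increase, and we arrive at
\[
(a_2,a_5)=(z_1^+,z_1^-),\quad(a_1,a_4)=(z_2^+,z_2^-),\quad a_3=z_3^+.
\]
Since $(z_1^+-z_2^+)^++(z_2^--z_1^-)^+=(z_1-z_2)^+$, the expectation is now $T$.

4) A triangle has no chords, so we may take $a_i=z_i^+$.
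Condition on $|z_1|=p$ and $|z_2|=q$.
Over the four choices of signs, $|z_1^+-z_2^+|$ takes the values $|p-q|$, $p$, $q$, $0$,
while $(z_1-z_2)^+$ takes the values $|p-q|$, $p+q$, $0$, $0$.
The claim follows from $\min(s,p)+\min(s,q)\geqslant\min(s,p+q)$ for $s\geqslant0$.
\end{proof}

\begin{lemma}\label{lemma:constants}
The value (\ref{formula:target}) equals $(P+Q)/2$, and $T=(P+3Q)/2$.
\end{lemma}

\begin{proof}
Take $G=K_{3,3}$.
Then $G-M$ is a hexagon, and $M$ joins its opposite nodes.
After filling $M$, fill three disjoint edges of the hexagon and then the other three.
These two rounds place $3P$ and $3Q$ VMs in expectation.
Now every edge has an exhausted end, so one part of $K_{3,3}$ is exhausted
and the placement is optimal.
Its expected size is $6\kappa_3$, which gives $P+Q=m_1/2-m_3/6$.
This is the first claim.

For real $X$ and $Y$ we have
\[
|X|+|Y|-|X+Y|=2\min(X^+,Y^-)+2\min(X^-,Y^+).
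\]
If $X$ and $Y$ are independent and symmetric, the right side has expectation
$4\,\E\min(X^+,Y^+)$.
Hence $P=(2m_1-m_2)/4$ and $T=(m_1+m_2-m_3)/4$.
It follows that $P+3Q=3(P+Q)-2P=2T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem:worst}, case (c)]
Consider a cycle of $G-M$.

\textbf{Case 1}: its length is $2j$.
Fill $j$ disjoint edges and then the other $j$.
By parts 1 and 2 of Lemma \ref{lemma:windows}, this places at least $j(P+Q)$ VMs in expectation.

\textbf{Case 2}: its nodes are $v_0,v_1,\dots,v_{2j}$.
Fill the $j$ edges $v_1v_2,\dots,v_{2j-1}v_{2j}$.
Then fill the $j-1$ edges $v_2v_3,\dots,v_{2j-2}v_{2j-1}$; this round does not touch $v_1$ or $v_{2j}$.
Finally fill the two edges at $v_0$.
The last round is covered by part 3 of Lemma \ref{lemma:windows}, or by part 4 if $j=1$.
By Lemma \ref{lemma:constants} the expected total is at least
\[
jP+(j-1)Q+T=(2j+1)\,\frac{P+Q}{2}.
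\]

In both cases we have placed at least (\ref{formula:target}) VMs per node.
\end{proof}

Unit capacities show that a perfect matching is necessary.
So a cubic topology satisfies (\ref{formula:main}) for all distributions if and only if it has
a perfect matching.
The crossed cube $CQ_3$ is an example.

\section{\texorpdfstring{$\E\,\VMCAP(G,K_k,b)$ and the complete graph}{E VMCAP(G, Kk, b) and the complete graph}}\label{section:best}

For a set $U$ of $d+1$ nodes, let $h_j$ be the total capacity that remains after the $j$ largest
capacities in $U$ are discarded.
Put
\[
C(U)=\min_{0\leqslant j<k}\frac{h_j}{k-j}.
\]
By \cite[Section IV]{gudkov}, the complete graph on $U$ holds exactly $\lfloor C(U)\rfloor$
copies of $K_k$.
For $t\geqslant0$ we have $\sum_{u\in U}\min(b_u,t)=\min_{0\leqslant j\leqslant d+1}(jt+h_j)$.
Therefore
\begin{align}\label{formula:level}
\sum_{u\in U}\min(b_u,t)\geqslant kt\iff t\leqslant C(U),
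\end{align}
and the two sides of the left inequality are equal at $t=C(U)$.

\begin{lemma}\label{lemma:local}
Let $U_v=N(v)\cup\{v\}$.
A placement of copies of $K_k$ in $G$, whole or fractional, uses at most $\min(b_v,C(U_v))$
units of node $v$.
\end{lemma}

\begin{proof}
Let $t$ be the total amount of copies that contain $v$.
Clearly $t\leqslant b_v$.
These copies lie inside $U_v$.
Together they use $kt$ units, and at most $\min(b_u,t)$ of them on any node $u$.
Now (\ref{formula:level}) gives $t\leqslant C(U_v)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem:best}]
By symmetry among the $d+1$ nodes of $U_v$ and the equality case of (\ref{formula:level}),
\[
\E\min(b_v,C(U_v))=\frac{k}{d+1}\,\E\,C(U_v).
\]
Sum this over $v$, apply Lemma \ref{lemma:local} and divide by $k$.
We find that even a fractional placement has expected size at most $n\,\E\,C(U)/(d+1)$.
The first claim follows from $C(U)<\lfloor C(U)\rfloor+1$.
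For $k=2$, the formula of \cite{gudkov} applied to $2b$ gives $C(U)=\nu^*(K_{d+1},b)$,
which proves the second.
\end{proof}

\section{Related work}

Gudkov, Ponomareva and Pospelov \cite{gudkov} compute $\VMCAP$ for fixed topologies
and deterministic capacities.
We use their formulas for $K_{d,d}$ and $K_{d+1}$ to evaluate the two extremes.

The closest earlier result that we know is due to Bahmani and Kapralov \cite{bahmani}.
They consider a $d$-regular bipartite graph in which one part waits with unit capacities
while requests from the other part arrive at random.
They show that assigning each request to a random available neighbour has competitive ratio
$1-e^{-d}d^d/d!$, which is the fraction that $K_{d,d}$ achieves under Poisson arrivals.
Algorithm \ref{alg:online} follows the same principle.
In our setting all capacities are random, units arrive in batches, and the graph need not be bipartite.
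Random arrivals on the nodes of a general graph are also studied by Mairesse and Moyal
\cite{mairesse}, whose concern is stability.

Expected matching size in sparse bipartite graphs is the subject of process flexibility,
introduced by Jordan and Graves \cite{jordan}.
There one part usually has fixed capacities and the other has random demands.
Simchi-Levi and Wei \cite{simchi} use supermodularity to prove that one long cycle is the best
design of degree two.
Wang and Zhang \cite{wang} give a distribution-free bound for the $k$-chain, and Li, Niu, Wei and Xu
\cite{li} establish optimality properties of random regular designs.
These works look for good designs.
Theorem \ref{theorem:worst} identifies the worst one, for every degree and every size.

The pair $K_{d,d}$, $K_{d+1}$ is familiar from counting problems; see \cite{csikvari} for an overview.
Among $d$-regular graphs, the normalized number of independent sets is maximized by $K_{d,d}$
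(Kahn \cite{kahn}, Zhao \cite{zhao}) and minimized by $K_{d+1}$ (Cutler and Radcliffe \cite{cutler}).
Our bound (\ref{formula:irregular}) has the shape of the irregular version due to Sah, Sawhney,
Stoner and Zhao \cite{sah}.
There is a direct link as well.
An independent set has weight at most $b(V(G))-\nu^*(G,b)$, with equality for the heaviest one
in $K_{d,d}$.
So Theorem \ref{theorem:worst} implies that $K_{d,d}$ maximizes, among all $d$-regular graphs,
the expected maximum weight of an independent set per vertex.

Two devices of Section \ref{section:any} are known.
Weighting an edge by the reciprocal of the larger degree of its ends is a standard fractional matching.
The variant with $1$ added to the denominator lies in the matching polytope, as also follows from
Christiansen's local form of Vizing's theorem \cite{christiansen}.
What we add there is the comparison of expectations in Lemma \ref{lemma:edge}.

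\section{Conclusion}

For independent, identically distributed capacities, every $d$-regular topology lies between
$K_{d,d}$ and $K_{d+1}$ in expected space per node for 2-NUMA VMs, up to rounding.
The lower bound is exact in the cases of Table \ref{table:cases}.
If the capacities have standard deviation $\sigma$, then $\E|S-S'|\leqslant\sigma\sqrt{2d}$.
Hence on every $d$-regular topology an optimal placement leaves, in expectation, at most
$\sigma/\sqrt{2d}+1/d$ idle units per node.

The two extremes can be far apart.
If the capacities are uniform on $\{2B,\dots,3B\}$, then $K_5$ leaves at most one unit idle.
The enhanced cube has the same number of links per node and leaves an expected number of order $B$.
This is a cost of that topology which its small diameter does not reveal.

One case remains unresolved.
We conjecture that, for every $d$, a $d$-regular graph with a perfect matching satisfies
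(\ref{formula:main}) for all distributions.
Theorem \ref{theorem:worst} confirms this for $d\leqslant3$, since for $d\leqslant2$ such a graph
is bipartite.
It would also be useful to treat the dependent loads that real schedulers produce.

\section{Appendix}

\subsection{Uniqueness of the worst topology}

\begin{proof}[Proof of Theorem \ref{theorem:strict}]
(i) Let $pq$ be any edge of $G$, and suppose that it lies in no triangle.
If every node of $N(p)$ were adjacent to every node of $N(q)$, these nodes would span $K_{d,d}$,
which by regularity and connectedness would be all of $G$.
So $pq$ either lies in a triangle or is the middle edge of an induced path $v,p,q,w$.
In each case we find a positive expected gain over the bound of Lemma \ref{lemma:edge}.
Below, ``near'' means within a sufficiently small fixed distance.
Such events have positive probability for points of the support of $\xi$.

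\textbf{Case 1}: $pq$ lies in a triangle.
Use the notation of the proof of Lemma \ref{lemma:edge} for this edge, with $c=0$.
Choose support points $0\leqslant s<s'$.
Suppose that the terms of $\zeta$ are near $s$ and the terms of $\alpha$, $\beta$, $\zeta'$ are near $s'$.
The sums $\alpha$ and $\beta$ have equally many terms, and $Z$ is not empty.
Hence $\zeta'>\zeta+|\alpha-\beta|$ and $b_pb_q>0$.
On this event $\max(S,S')>\max(D_p,D_q)$, so Lemma \ref{lemma:edge} is strict for $pq$.

\textbf{Case 2}: $v,p,q,w$ is an induced path.
Let $\phi_v=b_v-\sum_ux_{uv}$ be the capacity of $v$ that (\ref{formula:rule}) leaves unused, and put
\[
\varepsilon=\min(\phi_v,\phi_w,x_{pq}).
\]
Adding $\varepsilon$ to $x_{vp}$ and $x_{qw}$ and subtracting it from $x_{pq}$ keeps the placement
feasible and increases its total by $\varepsilon$.
By (\ref{formula:rule}), $\varepsilon>0$ whenever the four capacities are positive,
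$D_p>D_v$ and $D_q>D_w$.

This event has positive probability.
If the support contains points $0<s<s'$, take $b_v$ and $b_w$ near $s'$,
and all other capacities on and next to the path near $s$.
Otherwise the support is $\{0,s\}$ with $s>0$.
Then take the four capacities on the path equal to $s$, and those next to the path equal to $0$.

In both cases the expected gain is determined by a neighbourhood of $pq$ of bounded radius.
There are finitely many such neighbourhoods for given $d$, so the gain is at least some $\gamma>0$
that depends only on $d$ and the law of $\xi$.
Choose edges $pq$ greedily so that the sets $N(p)\cup N(q)$ are pairwise disjoint.
Each choice rules out at most $2d^3$ edges, so we obtain at least $n/(4d^2)$ of them.
Their modifications involve disjoint sets of nodes, and their gains add up.
This proves (i) with $\delta=\gamma/(4d^2)$.

(ii) Let $\kappa$ be the value (\ref{formula:kappa}) for the capacities $\xi_v$.
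Round each $t\xi_v$ down to an even integer.
This lowers each capacity by less than $2$, and hence lowers $\nu^*$ by at most $2n$.
For even capacities $\nu=\nu^*$.
Therefore, by (i),
\[
\frac1n\,\E\,\nu(G,b)\geqslant t(\kappa+\delta)-2>t\kappa.
\]
Since $b_v\leqslant t\xi_v$, the value $\kappa_d$ for the capacities $b_v$ is at most $t\kappa$.
\end{proof}

\end{document}
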